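# A FIRST-ORDER PROOF THAT CONCAVE RISK TOLERANCE YIELDS A CONCAVE CERTAINTY EQUIVALENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a twice differentiable utility with $u'>0$ and $u''\le 0$, the certainty equivalent of a random linear objective in two or more variables is concave, for all distributions with finite mean, exactly when the risk tolerance is concave. We give a short proof of this known theorem: sufficiency comes from two applications of the mean value theorem, and necessity from the classical expansion for small risks.

## KEY WORDS

Certainty Equivalent; Risk Tolerance; Stochastic Linear Programming; Quasi-Arithmetic Means

## 1. INTRODUCTION

Consider a decision maker with utility $u$ who chooses $x\in R^n$ and receives $c^Tx$, where $c$ is a random vector. Under linear constraints, the best choice solves

$$\text{(CE-P)}\qquad \sup\{V(x): Ax\le b,\ x\ge 0\},\qquad V(x)\triangleq u^{-1}Eu(c^Tx).$$

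Ben-Tal and Teboulle [3] interpret the dual of (CE-P) as a penalty method. Their use of convex duality rests on Theorem 2.1 of [3]: for twice differentiable $u$ with $u'>0$ and $u''\le0$, the function $V$ is concave for all $c$ if and only if the *risk tolerance* $\tau=-u'/u''$ is concave. The report outlines a proof through the gradient inequality, the convexity of an auxiliary function of two variables, and Jensen's inequality (see also [4]).

In the language of means, the result goes back to Hardy, Littlewood and Pólya [6, §3.16]. The main work lies in sufficiency, for which the literature offers three further routes.

(i) One can differentiate the certainty equivalent twice, and determine the sign by the Cauchy–Schwarz and Jensen inequalities. This leads to the condition that $(-u'^2/u'')\circ u^{-1}$ be concave ([6], [5], [1]). A separate argument with one-sided third derivatives converts it into the condition on $\tau$ [1, Lemma 6]. Bakhtin and Tsarev [1] remark that they found no direct proof of the latter criterion.

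(ii) One can follow Beck's treatment of Minkowski-type inequalities [2] and apply Jensen's inequality to $(v,w)\mapsto u(\alpha u^{-1}(v)+\beta u^{-1}(w))$. It then remains to compute the Hessian of this function and prove it semidefinite. The computation for subadditive means is carried out in [9].

(iii) Páles and Pasteczka ([7], [8]) reduce the question to the joint concavity of $(\xi,a)\mapsto (u(\xi)-u(a))/u'(a)$.

Our aim is to prove sufficiency without testing any second derivative. The idea is to read $\tau$ as a *speed limit*: a path moves at speed at most $\tau$ exactly when $\log u'$ changes along it at rate at most one. If $\tau$ is concave, an average of two paths that obey the limit obeys it too. This yields the inequality in (iii) directly. The argument needs no Hessian, no Cauchy–Schwarz or Jensen inequality, no derivative of $\tau$, and no differentiation under the expectation.

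The inequality in (iii) belongs to the works cited there. Moving wealth in proportion to risk tolerance is familiar from Wilson's theory of risk sharing [11]. The contribution here, which we have not seen elsewhere, is the derivation of that inequality from a pair of stopped paths. The necessity argument is classical in substance: it uses Pratt's expansion [10], with risks proportional to the tolerances as in [9].

Section 2 contains the theorem and its complete proof. Section 3 extends sufficiency to outcomes on the boundary of the domain of $u$ and to expected utility $-\infty$.

## 2. CONCAVITY OF THE CERTAINTY EQUIVALENT

As in [3], the random vector $c$ is subject to two assumptions:

(i) $c^Tx$ is not almost surely constant for any $x\ne0$;

(ii) $c$ has a finite mean.

Let $I$ be an open interval, possibly all of $R$. Let $\mathcal U$ consist of the twice differentiable functions $u:I\to R$ with $u'>0$ and $u''\le0$. Continuity of $u''$ is not required. For $u\in\mathcal U$ put

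$$r(t)\triangleq-\frac{u''(t)}{u'(t)},\qquad \tau(t)\triangleq\frac1{r(t)}\in(0,+\infty]. \tag{2.1}$$

Throughout, $\alpha,\beta>0$ and $\alpha+\beta=1$. Concavity of $\tau$ means that $\tau(\alpha a+\beta b)\ge\alpha\tau(a)+\beta\tau(b)$ for all such weights and all $a,b\in I$, infinite values included.

Write $C(X)\triangleq u^{-1}Eu(X)$. The function $V(x)=C(c^Tx)$ is defined on

$$D\triangleq\{x\in R^n:\ c^Tx\in I\ \text{a.s.},\ E|u(c^Tx)|<\infty\},$$

and concavity of $V$ is understood to include convexity of $D$.

**Theorem 2.1.** *Let $u\in\mathcal U$ and $n\ge2$. Then $V$ is concave for every random vector $c$ in $R^n$ satisfying (i) and (ii) if and only if $\tau$ is concave. The "if" part also holds for $n=1$ and does not need (i).*

**Proof of sufficiency.** If the concave function $\tau$ is infinite at one point of the open interval $I$, it is infinite throughout. Then $u$ is affine and $V$ is linear. We may therefore take $\tau$ finite.

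*Step 1: Reduction to sure amounts.* We shall show that for all $a,b,\xi,\eta\in I$, with $m=\alpha a+\beta b$,

$$\frac{u(\alpha\xi+\beta\eta)-u(m)}{u'(m)}\ \ge\ \alpha\,\frac{u(\xi)-u(a)}{u'(a)}+\beta\,\frac{u(\eta)-u(b)}{u'(b)}. \tag{2.2}$$

This suffices. Let $X,Y$ be integrable random variables with values in $I$ and integrable utilities. Put $\xi=X$, $\eta=Y$, $a=C(X)$ and $b=C(Y)$. The right side of (2.2) has mean zero, so $Eu(\alpha X+\beta Y)\ge u(m)$. This expectation is finite because $u$ lies below a tangent line. Hence

$$C(\alpha X+\beta Y)\ge\alpha C(X)+\beta C(Y). \tag{2.3}$$

Taking $X=c^Tx$ and $Y=c^Ty$ with $x,y\in D$ gives the concavity of $V$.

*Step 2: The speed limit.* The function $\ell=-\log u'$ has derivative $1/\tau>0$, so it has a differentiable inverse. Let a point $a_s$, $s\ge0$, travel from $a$ to $\xi$ by the rule $\ell(a_s)=\ell(a)\pm s$, with the sign of $\xi-a$. It arrives at time $|\ell(\xi)-\ell(a)|$ and then stays at $\xi$. Until it arrives,

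$$\dot a_s=\pm\tau(a_s),\qquad \frac{u'(a_s)}{u'(a)}=e^{\mp s}. \tag{2.4}$$

Let $b_s$ travel from $b$ to $\eta$ in the same way, and put $m_s=\alpha a_s+\beta b_s$. Except at the two arrival times, concavity of $\tau$ gives

$$|\dot m_s|\le\alpha\tau(a_s)+\beta\tau(b_s)\le\tau(m_s),$$

that is, $|\frac{d}{ds}\ell(m_s)|\le1$. By the mean value theorem,

$$e^{-s}\le\frac{u'(m_s)}{u'(m)}\le e^{s}. \tag{2.5}$$

*Step 3: Comparison.* By (2.4), the ratio $u'(a_s)/u'(a)$ equals the lower bound in (2.5) while $a_s$ rises, and the upper bound while $a_s$ falls. So whether $a_s$ rises, falls or rests,

$$\frac{u'(m_s)}{u'(m)}\,\dot a_s\ \ge\ \frac{u'(a_s)}{u'(a)}\,\dot a_s .$$

The same holds for $b_s$. Adding the two inequalities with weights $\alpha,\beta$ shows that the continuous function

$$s\longmapsto\frac{u(m_s)}{u'(m)}-\alpha\,\frac{u(a_s)}{u'(a)}-\beta\,\frac{u(b_s)}{u'(b)}$$

has a nonnegative derivative except possibly at the arrival times. Its value after both arrivals is therefore at least its value at $s=0$. This is (2.2). □

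**Proof of necessity.** Let $t\in I$, and let $Z$ have mean zero and finitely many values. Taylor's formula gives $Eu(t+\varepsilon Z)=u(t)+\frac12\varepsilon^2u''(t)EZ^2+o(\varepsilon^2)$. Applying $u^{-1}$, we get Pratt's expansion

$$C(t+\varepsilon Z)=t-\tfrac12\varepsilon^2r(t)EZ^2+o(\varepsilon^2). \tag{2.6}$$

Fix $a,b\in I$ and put $m=\alpha a+\beta b$. Choose finite numbers $0<p\le\tau(a)$ and $0<q\le\tau(b)$, and fair random signs $W_1,W_2$ with correlation $\rho\in(0,1)$. Set

$$c_1=a+\varepsilon pW_1,\qquad c_2=b+\varepsilon qW_2,$$

and let any remaining coordinates of $c$ be further independent fair signs. For $\varepsilon>0$ the vector $c$ is bounded and has a positive definite covariance matrix, so (i) and (ii) hold.

For small $\varepsilon$ the first two unit vectors lie in $D$, and concavity of $V$ gives $C(\alpha c_1+\beta c_2)\ge\alpha C(c_1)+\beta C(c_2)$. Inserting (2.6) and letting $\varepsilon\to0$, we obtain

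$$r(m)\,E(\alpha pW_1+\beta qW_2)^2\ \le\ \alpha r(a)p^2+\beta r(b)q^2\ \le\ \alpha p+\beta q .$$

The expectation on the left is at least $\rho(\alpha p+\beta q)^2$. Hence $\tau(m)\ge\rho(\alpha p+\beta q)$. Letting $\rho\uparrow1$, $p\uparrow\tau(a)$ and $q\uparrow\tau(b)$ shows that $\tau$ is concave. □

**Remark 2.1.** The HARA utilities have affine $\tau$, so the theorem applies to them. For example, if $u(t)=\log t$ then $\tau(t)=t$, and the paths of Step 2 are $ae^{\pm s}$ and $be^{\pm s}$ until they stop. In this case (2.2) is the log-sum inequality, and (2.3) is the concavity of the geometric mean.

## 3. BOUNDARY OUTCOMES AND INFINITE EXPECTED UTILITY

For utilities such as $\sqrt t$ and $\log t$, one may wish to allow the outcome $0$, or to allow $Eu(X)=-\infty$. Extend $u$ and $u^{-1}$ to the endpoints of their domains by taking limits. Then $C(X)\in[-\infty,\infty)$ is defined for every integrable $X$ with values in the closure $\bar I$.

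**Proposition 3.1.** *Let $u\in\mathcal U$ have concave risk tolerance. Then (2.3) holds for all integrable $X,Y$ with values in $\bar I$.*

**Proof.** We may assume $C(X),C(Y)>-\infty$. Then either $I$ is bounded below, or $u(X)$ and $u(Y)$ are integrable. Fix $t_0\in I$, and for $0<\delta<1$ write $Z_\delta=(1-\delta)Z+\delta t_0$. In both cases $X_\delta$ and $Y_\delta$ take values in $I$ and have integrable utilities. They therefore satisfy (2.3), which is an identity if $u$ is affine. Moreover, $\alpha X_\delta+\beta Y_\delta=(\alpha X+\beta Y)_\delta$.

Let $Z$ be any of $X$, $Y$ and $\alpha X+\beta Y$. As $\delta\downarrow0$, the variable $u(Z_\delta)$ increases to $u(Z)$ on $\{Z\ge t_0\}$, where $u(Z)$ is integrable, and decreases to $u(Z)$ on $\{Z<t_0\}$. Monotone convergence on each set gives $C(Z_\delta)\to C(Z)$, so (2.3) passes to the limit. □
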